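# Exchange statistics for incidental parameters: exact and efficient inference in short linear panels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a short linear panel whose errors are independent and identically distributed across units and independent of the covariates and the effects. If the sum of the levels of two units is held fixed, their contrasts are exchangeable, whatever the effects and the error law. A bounded statistic is shown to have mean zero for all effects and all error densities if and only if it is a finite sum of statistics that change sign under such an exchange. The characterisation extends to every linear nuisance space and every finite orthogonal symmetry group of the errors. Under interactive fixed effects with a known number of factors, exchange statistics also determine the local minimax bound for the slopes and the factor space. This result assumes second moments, finite Fisher information and a nonvanishing condition on conditional characteristic functions. Under a further rank condition on the covariates and loadings, a two-step estimator attains the bound for fixed panel length, and a randomised test with exact size in every sample has the local power of the corresponding Wald test. No parametric error law is used.

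**Keywords:** functional differencing; interactive fixed effects; local minimax bound; similar tests; translation orbit.

**JEL Classification:** C12; C13; C14; C23

## 1 Introduction

A panel model with fixed effects or factor loadings acquires new parameters with every unit. If the panel is short, the error in estimating them does not average out (Neyman and Scott, 1948). They can sometimes be removed exactly, by conditioning (Andersen, 1970), by invariance (Moreira, 2009) or by functional differencing (Bonhomme, 2012; Bonhomme, Jochmans and Weidner, 2026). Zhang (2026) examines invariance for effects that translate the data. That paper shows that the invariant likelihood loses information, exhibits a moment that recovers part of the loss, and corrects the likelihood by an entropy term when the factor space is unknown. The correction requires a parametric error law, and dispensing with it is left as an open problem.

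Without an error law, short panels with interactive effects are usually estimated from first and second moments (Holtz-Eakin, Newey and Rosen, 1988; Ahn, Lee and Schmidt, 2013; Hayakawa and Yamagata, 2026). The efficiency bound under conditional mean restrictions is that of Chamberlain (1992). These methods do not exploit the independence of the errors on which the likelihood approach rests. Freyberger (2018) allows nonparametric models, using errors that are conditionally independent over time. Efficiency theory for incidental parameters has concentrated on parametric kernels, often with a sufficient statistic (Lindsay, 1983; van der Vaart, 1996; Strasser, 1996). None of this covers a panel in which the effects and the joint law of a unit's errors are both unknown.

That setting raises three questions. Which statistics eliminate the effects exactly? How precisely can the slopes and the factor space be estimated? Must precision be given up to obtain tests of exact size?

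The answers rest on one observation. Split the residual vector of each unit into a *level*, which lies along the orbit of the effect, and *contrasts*, which are orthogonal to it. Suppose the errors are independent and identically distributed across units and independent of the covariates and effects, as is assumed throughout. Interchanging the errors of two units then interchanges their contrasts and leaves the sum of their levels unchanged. The sum of the levels can therefore be used in an exact test, although it contains the effects and is not invariant.

The first contribution is a converse. Every bounded statistic whose mean is zero for all effects and all error densities is a finite sum of such exchanges (Theorem 1). The theorem is proved for any linear nuisance space and any finite orthogonal symmetry group of the errors, so it also describes all similar tests with random coefficients or two-way effects. It extends the theorem of Lehmann and Stein (1949), that similar tests are permutation tests, to models with location nuisance parameters.

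The second and main contribution is the efficiency bound for a fixed panel length and a known number of factors, when the factor space, the loadings and the error law are all unknown. The information is the variance of the projection of the score on the exchange statistics. Under moment and smoothness conditions and a condition on characteristic functions, no estimator does better in the local minimax sense. Under an additional rank condition, a two-step estimator attains the bound (Theorems 2 and 3). The rank condition involves only the covariates and loadings. It requires some dependence between them, without which the factor space is not identified. It can hold when the invariant contrasts have no Fisher information at all about the factor space.

The third contribution is a randomised test whose size is exactly nominal for every sample size, every error law and every configuration of loadings. Under random sampling and the conditions above, it is asymptotically equivalent to the Wald test based on the efficient estimator (Theorem 4).

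Several ingredients have precedents. The exchange expresses the commutativity of convolution, which also underlies cross-relations in blind deconvolution (Xu et al., 1995) and the moment form of Kotlarski's identity (Kato, Sasaki and Ura, 2019). Honoré and Powell (1994) use symmetries between pairs of units in censored regression. The matching condition of Lei and Bickel (2021) is the linear case of the condition in Theorem 1, and Spector, Barber and Candès (2025) and Halkiewicz (2026) give other exact tests for panels. Those papers construct particular tests and do not characterise all similar ones. The estimator uses the regularised weighting of Carrasco and Florens (2000). The device behind Theorem 4 is credited in Section 4.

Section 2 treats known orbits, Section 3 unknown orbits and Section 4 exact tests. Section 5 concludes, and Appendices A–C contain the proofs.

## 2 Known orbits: exchange statistics

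### 2.1 An exchange between two units

Let

$$
Y_i=\mu(X_i,\beta)+F\lambda_i+\varepsilon_i,\qquad i=1,\ldots,N, \tag{1}
$$

where $Y_i\in\mathbb R^T$, $X_i\in\mathbb R^p$, and $F$ is a $T\times r$ matrix of known rank $r$, with $1\le r<T$. The known function $\mu$ is linear in $X_i$ and twice continuously differentiable in $\beta\in\mathbb R^k$. The errors $\varepsilon_i$ are independent and identically distributed, and independent of all covariates and loadings. Their law is unknown. It may be skewed, heteroskedastic over time and serially dependent, and it absorbs any time effects.

The static model has $\mu(X_i,\beta)=X_i\beta$, with $X_i$ arranged as a $T\times k$ matrix. A linear dynamic model takes the form (1) once the recursion is solved, provided the initial observation can be included in $X_i$.

Fix $(\beta,F)$. Let $(Q,B)$ be an orthogonal matrix with $\operatorname{span}(Q)=\operatorname{span}(F)$, and normalise $F=Q$. With $e_i=Y_i-\mu(X_i,\beta)$ and $V_i=Q'\varepsilon_i$, the contrasts and the level are

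$$
W_i=B'e_i=B'\varepsilon_i,\qquad C_i=Q'e_i=\lambda_i+V_i .
$$

Interchanging $\varepsilon_i$ and $\varepsilon_j$ shows that

$$
(W_i,W_j,C_i+C_j)\overset d=(W_j,W_i,C_i+C_j), \tag{2}
$$

conditionally on the covariates, the loadings and the data of all other units. Swapping contrasts at random within disjoint pairs therefore gives an exact randomisation test of $(\beta,F)$, with any statistic that depends on the levels through the pair sums.

### 2.2 All bounded statistics with mean zero

The converse is best stated in a more general model. Let $e=a+\varepsilon\in\mathbb R^n$, where $a$ is an unknown element of a known linear subspace $\mathcal A$. Let $\mathcal G$ be a finite group of orthogonal matrices. For $\pi\in\mathcal G$, an *exchange statistic* is a difference $f(e)-f(\pi e)$, where $f$ is bounded, measurable and constant along the subspace $(I-\pi)\mathcal A$.

**Theorem 1 (Completeness of exchange statistics).** Let $S$ be a bounded measurable function on $\mathbb R^n$.

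(a) $\mathbb E\,S(a+\varepsilon)=0$ for every $a\in\mathcal A$ and every $\mathcal G$-invariant density of $\varepsilon$ if and only if, almost everywhere,

$$
S(e)=\sum_{\pi\in\mathcal G}\{f_\pi(e)-f_\pi(\pi e)\}, \tag{3}
$$

where each $f_\pi$ is bounded, measurable and constant along $(I-\pi)\mathcal A$.

(b) If $n=NT$ and $\mathcal G$ consists of all permutations of the $N$ units, the equivalence also holds when the mean is required to vanish only for densities under which the units' errors are independent and identically distributed.

(c) In model (1), with $(\beta,F)$ and the covariates fixed, $S$ has mean zero for all loadings and all error densities if and only if $S=\sum_{i<j}S_{ij}$ almost everywhere. Here each $S_{ij}$ is bounded, depends on $(C_i,C_j)$ only through $C_i+C_j$, and changes sign when $W_i$ and $W_j$ are interchanged.

*Proof.* See Appendix A.1.

The representation is a finite sum, and no limit is involved. The terms in part (c) may depend on the other units in any way. A test $\Psi$ is similar at level $\alpha$ exactly when $\Psi-\alpha$ has this form.

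Part (b) allows each unit its own orbit, as in a model with random coefficients. Other choices of $\mathcal G$ in part (a) cover errors that are symmetric or exchangeable over time.

### 2.3 A known error law

When the error law is known, the second unit can be simulated with a zero loading. Let $(W^*,V^*)$ be a draw from that law. For a function $k(w,w^*,s)$ that changes sign when its first two arguments are interchanged, put

$$
\psi_k(w,c)=\mathbb E\,k(w,W^*,c+V^*). \tag{4}
$$

By (2), $\psi_k(W_i,C_i)$ has mean zero for every $\lambda_i$. It is thus a functional-differencing moment, obtained without solving an integral equation.

**Proposition 1 (Functional differencing in closed form).** Suppose the error has a known density and that, for each $t\in\mathbb R^r$, $\mathbb E\{\exp(\mathrm it'V)\mid W\}$ is not almost surely zero. A bounded function $\psi(W_i,C_i)$ has mean zero for every $\lambda_i$ if and only if it belongs to the weak-star closure, in $L^\infty$, of the functions (4) with bounded $k$.

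*Proof.* See Appendix A.2.

Three constructions of Zhang (2026) are instances of (4), with unbounded kernels, under the integrability conditions of that paper.

**The Haar score.** If $s_H$ is the score of the contrasts, the kernel $s_H(w)-s_H(w^*)$ returns $s_H(W)$.

**The skewness moment.** Take two periods with independent and identically distributed centred errors, of variance $v$ and third moment $\kappa$. Let $W$ and $C$ be the difference and the sum of the two observations. The kernel $(w^2-w^{*2})s$ gives $(W^2-2v)C-2\kappa$, the moment that recovers the sign of the skewness.

**The entropy adjustment.** Let $s_w$ be the gradient of the log density of $W$, and let $H$ be a $(T-r)\times r$ matrix. The kernel $-\{s_w(w)-s_w(w^*)\}'H(s-\mathbb EV)$ gives

$$
-s_w(W)'HC+\mathbb E\{s_w(W^*)'HV^*\}.
$$

Up to a centred function of $W$ alone, this is the entropy-adjusted orbit score in the direction $BH$. The constant is the derivative of the contrast entropy, so the adjustment is the contribution of the simulated partner.

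## 3 Unknown orbits: the exchange information

### 3.1 Information and identification

The parameter is now $\varphi=(\beta,U)$. The slope $\beta$ lies in a compact convex set, and $U$ is an orthonormal basis that represents a point of the Grassmann manifold $\operatorname{Gr}(r,T)$. Write $B_U$ for an orthonormal basis of the complement.

Fix a reference value $\varphi_0=(\beta_0,Q_0)$, with $\beta_0$ interior and complement $B_0$. Near it, write $F=Q_0+B_0H$ and use the coordinates $(\beta',\operatorname{vec}(H)')'$, of dimension $d=k+r(T-r)$. Let $G$ be a law for $(X,\lambda)$, let $g$ be an error density, and let $P$ be the resulting law of $Z=(X,Y)$ at $\varphi_0$. The variables $W,V,C$ are formed at $\varphi_0$, and a tilde denotes an independent copy.

**Assumption 1 (Reference model).**

(i) $G$ and $g$ have finite second moments, and $\sqrt g$ has a square-integrable weak gradient.

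(ii) For every $t\in\mathbb R^r$, neither $\gamma_t(W)=\mathbb E\{\exp(\mathrm it'V)\mid W\}$ nor $\chi_t(X)=\mathbb E\{\exp(\mathrm it'\lambda)\mid X\}$ is almost surely zero.

Condition (ii) holds in particular when the characteristic functions of $V$ and $\lambda$ have no real zeros. The normal and half-normal errors of the stochastic frontier model meet the requirements on $g$.

Let $\dot\mu(x)=\partial\mu(x,\beta_0)/\partial\beta'$. For a direction $\tau=(h',\operatorname{vec}(H)')'$, define the $T\times d$ matrix $J$ by $J\tau=\dot\mu(X)h+B_0H\lambda$. The score for $\varphi$ is

$$
\ell(Z)=-\mathbb E\{J'\nabla\log g(\varepsilon)\mid Z\}. \tag{5}
$$

A *pair kernel* is a bounded real function $k(x,\tilde x,w,\tilde w,s)$ that changes sign when $x$ and $\tilde x$ are interchanged, and also when $w$ and $\tilde w$ are interchanged. Such kernels arise when an exchange statistic is summed over both orderings of a pair. Let $\mathcal S$ be the closure in $L^2(P)$ of the functions

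$$
\mathbb E\{k(X,\tilde X,W,\tilde W,C+\tilde C)\mid Z\}.
$$

Let $\ell^*$ be the projection of $\ell$ on $\mathcal S$, and call $\mathcal I=\mathbb E(\ell^*\ell^{*\prime})$ the *exchange information*. Its rank is governed by

$$
D=\mathbb E(\lambda-\tilde\lambda\mid X,\tilde X,\lambda+\tilde\lambda).
$$

**Theorem 2 (Information and identification).** Under Assumption 1:

(a) $\tau'\mathcal I\tau=0$ if and only if

$$
B_0'\dot\mu(X-\tilde X)h+HD=0\quad\text{almost surely}. \tag{6}
$$

(b) If the symmetry (2), given the covariates, holds under $P$ for the contrasts and levels of a candidate $(\beta,U)$, then

$$
B_U'\{\mu(X-\tilde X,\beta_0)-\mu(X-\tilde X,\beta)+Q_0D\}=0\quad\text{almost surely}. \tag{7}
$$

(c) With $J_W=\mathbb E\{s_w(W)s_w(W)'\}$,

$$
\tau'\mathcal I\tau\ \ge\ \operatorname{tr}\big[J_W\operatorname{Var}\{B_0'\dot\mu(X)h+H\,\mathbb E(\lambda\mid X)\}\big].
$$

The right-hand side is the information in the covariates and the invariant contrasts when the law of the contrasts is unknown.

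(d) Let $r=1$ and $\mu(X,\beta)=X\beta$, with $\operatorname{Var}(\operatorname{vec}X)$ nonsingular. Suppose there is no vector $b$ for which $\lambda-b'\operatorname{vec}X$ is independent of $X$. Then, for every $T\ge2$, (6) implies $\tau=0$ and (7) implies $\varphi=\varphi_0$.

*Proof.* See Appendix B.2.

**Assumption 2 (Rank condition).** Equation (6) holds only for $\tau=0$, and equation (7) only for $\varphi=\varphi_0$.

The error law does not appear in Assumption 2. Quasi-differencing has a rank condition of the same form, with $\mathbb E(\lambda-\tilde\lambda\mid X,\tilde X)$ in place of $D$. The additional conditioning on $\lambda+\tilde\lambda$ is what the levels contribute.

The difference can be decisive. In the setting of part (d), suppose that $\lambda$ given $X$ is $N\{0,\sigma^2(X)\}$ with nonconstant variance. By part (c), the invariant contrasts have zero information about the orbit. By parts (a) and (d), $\mathcal I$ is nonsingular. Identification of factors through changing variances is familiar (Sentana and Fiorentini, 2001); part (d) covers every departure from a linear function plus independent noise.

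Some dependence between loadings and covariates is indispensable. If they are independent, $F\lambda+\varepsilon$ is itself an admissible error and $F$ is not identified.

### 3.2 The exchange estimator

For a candidate $\varphi$, let $\Pi=UU'$ and $e=y-\mu(x,\beta)$. For $\omega=(\omega_1,\ldots,\omega_5)\in\mathbb R^{2p+3T}$, let $v=(I-\Pi)\omega_3+\Pi\omega_5$ and $\tilde v=(I-\Pi)\omega_4+\Pi\omega_5$, and define

$$
\begin{aligned}
K(z,\tilde z;\varphi)(\omega)={}&\big[\exp\{\mathrm i(\omega_1'x+\omega_2'\tilde x)\}-\exp\{\mathrm i(\omega_2'x+\omega_1'\tilde x)\}\big]\\
&\times\big[\exp\{\mathrm i(v'e+\tilde v'\tilde e)\}-\exp\{\mathrm i(\tilde v'e+v'\tilde e)\}\big].
\end{aligned} \tag{8}
$$

Since $v$ and $\tilde v$ agree along the orbit, the levels enter only through their sum. Regard $K$ as an element of the real Hilbert space $\mathbb H$ of complex functions of $\omega$ that are square integrable under the standard normal law. Inner products between values of $K$ are finite sums of Gaussian kernels.

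Let

$$
\widehat m(\varphi)=\frac1{N(N-1)}\sum_{i\ne j}K(Z_i,Z_j;\varphi),
$$

and let $\check\varphi$ minimise $\|\widehat m(\varphi)\|$. Put

$$
\widehat\psi_i=\frac2{N-1}\sum_{j\ne i}K(Z_i,Z_j;\check\varphi),\qquad
\widehat\Sigma=\frac1N\sum_i\widehat\psi_i\otimes\widehat\psi_i .
$$

With $a_N=1/\log N$, the *exchange estimator* is

$$
\widehat\varphi\in\arg\min_\varphi\big\langle\widehat m(\varphi),(\widehat\Sigma+a_N)^{-1}\widehat m(\varphi)\big\rangle. \tag{9}
$$

No density, loading or entropy is estimated.

### 3.3 The efficiency bound and its attainment

The comparison of estimators is made with nonrandom covariates and loadings. Let $\mathcal N_N(\delta)$ be the set of all parameters $\varphi$, error densities and arrays $(x_i,\lambda_i)_{i\le N}$ such that:

- $\|\varphi-\varphi_0\|\le\delta$;
- the error law is within $\delta$ of $g$ in the quadratic Wasserstein distance $\mathcal W_2$;
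- the empirical law of the array is within $\delta$ of $G$ in $\mathcal W_2$.

Let $L\ge0$ be a bounded, continuous and symmetric loss with convex sublevel sets, and let $\zeta\sim N(0,I_d)$. For an estimator $\bar\varphi$, write

$$
\mathcal R_N(\bar\varphi,\delta)=\sup_{\mathcal N_N(\delta)}\mathbb E\,L\{\sqrt N(\bar\varphi-\varphi)\}.
$$

**Theorem 3 (Efficiency of exchange).** Let $T>r$ be fixed and let Assumption 1 hold.

(a) For every $\delta>0$ and every sequence of estimators,

$$
\liminf_{N\to\infty}\mathcal R_N(\bar\varphi,\delta)\ \ge\ \lim_{c\downarrow0}\mathbb E\,L\{(\mathcal I+cI_d)^{-1/2}\zeta\}.
$$

In particular, if (6) has a nonzero solution, no estimator is $\sqrt N$-consistent uniformly over $\mathcal N_N(\delta)$.

(b) If Assumption 2 also holds, the exchange estimator attains the bound:

$$
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\mathcal R_N(\widehat\varphi,\delta)=\mathbb E\,L(\mathcal I^{-1/2}\zeta).
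$$

(c) If Assumption 2 holds and the units are sampled independently from $P$, then

$$
\sqrt N(\widehat\varphi-\varphi_0)=\mathcal I^{-1}N^{-1/2}\sum_i\ell^*(Z_i)+o_p(1)\overset d\to N(0,\mathcal I^{-1}).
$$

With $\widehat\Gamma=\partial\widehat m(\widehat\varphi)/\partial\varphi'$, the matrix $\widehat\Gamma^*(\widehat\Sigma+a_N)^{-1}\widehat\Gamma$ is consistent for $\mathcal I$.

*Proof.* See Appendices B.3 and B.4.

Part (a) applies to all estimators, whether or not they use unbiased moments. Its proof shows that the residual $\ell-\ell^*$ can be imitated by changing the error law and the law of the loadings. This is a deconvolution problem, and it is solved at a nearby model obtained by adding a little noise along the orbit. The bound is accordingly stated over neighbourhoods, in the manner of Koshevnik and Levit (1976). No claim is made about the tangent space at $P$ itself, and no tail condition beyond second moments is needed.

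## 4 Exact size without loss of local power

The randomisation test of Section 2.1 uses disjoint pairs, whereas the estimator averages over all pairs. The next result shows that exact size is compatible with the full information $\mathcal I$. Let $c_\alpha$ be the upper $\alpha$ point of $\chi^2_d$.

**Theorem 4 (An exact and efficient test).** Fix $\alpha\in(0,1)$ and a hypothesised value $\varphi_0$. There are randomised tests $\Psi_N$, computed from the data and $\varphi_0$ alone, with the following properties.

(a) If $\varphi=\varphi_0$, then $\mathbb E\Psi_N=\alpha$ for every $N$, every array of covariates and loadings, and every error law.

(b) Suppose the units are sampled independently from $P$, Assumption 1 holds and $\mathcal I$ is nonsingular. Then

$$
\Psi_N-\mathbf 1\Big\{\Big\|\mathcal I^{-1/2}N^{-1/2}\sum_i\ell^*(Z_i)\Big\|^2>c_\alpha\Big\}\overset p\to0 .
$$

Against $\varphi_0+\tau/\sqrt N$, with $(G,g)$ fixed, the power tends to $\Pr\{\chi^2_d(\tau'\mathcal I\tau)>c_\alpha\}$.

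*Proof.* See Appendix C.

Part (a) needs no moments and no identification. Inverting the tests gives randomised confidence sets with exact coverage even when the factors are weak or absent.

The test accumulates exchange statistics from successive blocks of units into a bounded martingale that tracks the Gaussian test. This is the hedging form of Lindeberg's argument (Shafer and Vovk, 2001). Romano and Wolf (2000) and Martinez-Taboada and Ramdas (2026) combine finite-sample validity with Gaussian efficiency for a bounded mean. What the exchange supplies here is a family of bounded increments that are exactly centred and lose no information.

**Scope.** Theorem 4 is a possibility result, and its constants are far too conservative for applications. In moderate samples the randomisation test of Section 2.1 is the practical exact procedure.

## 5 Conclusion

In a linear panel with errors that are independent and identically distributed across units and independent of the design, exchanges between two units generate every bounded statistic whose mean is free of the effects and the error law. Under Assumptions 1 and 2 they also carry all the information about the slopes and the factor space, in the local minimax sense, and that information can be used with exact control of size. Haar scores and the entropy adjustment arise when the second unit is simulated from a known law.

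Errors whose law varies with the covariates are outside the analysis, as is an unknown number of factors. Theorem 1 describes similar tests and not conservative ones. The finite-sample behaviour of the estimator, including a data-driven choice of $a_N$, remains to be studied.

## Appendix A. Proofs for Section 2

### A.1 Proof of Theorem 1

The averaging below is of the kind used to decompose bounded functions into periodic ones (Laczkovich and Révész, 1990).

**Part (a)**

**Sufficiency.** If $f$ is constant along $(I-\pi)\mathcal A$, then

$$
f\{\pi(a+\varepsilon)\}=f\{a+\pi\varepsilon-(I-\pi)a\}=f(a+\pi\varepsilon),
$$

which has the law of $f(a+\varepsilon)$.

**A functional equation.** Let $\mathcal Z\subset L^\infty(\mathbb R^n)$ be the space of statistics with the mean-zero property, and let $\mathcal E\subset\mathcal Z$ be the space of sums (3). Take $S\in\mathcal Z$ and $a\in\mathcal A$. Averaging any density over $\mathcal G$ gives an invariant density, so $\sum_\pi S(a+\pi x)=0$ for almost every $x$. With $x=e-a$,

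$$
\sum_{\pi\in\mathcal G}S\{\pi e+(I-\pi)a\}=0\quad\text{for almost every }e. \tag{A.1}
$$

**Averaging over the effects.** Fix a free ultrafilter on the positive integers. For $f\in L^\infty$, average $f\{\cdot+(I-\pi)a\}$ over the ball $\|a\|\le j$ in $\mathcal A$, and let $M_\pi f$ be the weak-star limit of these averages along the ultrafilter. It exists by the Banach–Alaoglu theorem.

The operator $M_\pi$ is linear, commutes with translations, and fixes every function that is invariant along $(I-\pi)\mathcal A$. Moreover $M_\pi f$ is invariant along that space, because a fixed translation alters a vanishing fraction of a large ball. By Fubini's theorem it has a version that is constant along the space.

Let $M=\sum_\pi M_\pi$. Averaging (A.1) gives $\sum_\pi(M_\pi S)(\pi e)=0$, and hence

$$
(MS)(e)=\sum_\pi\{(M_\pi S)(e)-(M_\pi S)(\pi e)\}.
$$

Thus $M\mathcal Z\subset\mathcal E\subset\mathcal Z$.

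**Inverting $M$.** For $\mathcal T\subset\mathcal G$, let $\mathcal V_{\mathcal T}$ be the space of bounded functions that are invariant along $(I-\pi)\mathcal A$ for all $\pi\in\mathcal T$. Let $\mathcal V_j$ be the sum of these spaces over $|\mathcal T|=j$, and put $\mathcal V_{|\mathcal G|+1}=\{0\}$. Taking $\mathcal T=\{I\}$ shows that $\mathcal V_1=L^\infty$. If $f\in\mathcal V_{\mathcal T}$ and $|\mathcal T|=j$, then

$$
(M-j)f=\sum_{\pi\notin\mathcal T}M_\pi f\in\mathcal V_{j+1}.
$$

Hence $\prod_{j=1}^{|\mathcal G|}(M-j)=0$ on $L^\infty$. This polynomial has a nonzero constant term, so the identity operator equals $Mq(M)$ for some polynomial $q$. Since $M$ preserves $\mathcal Z$, so does $q(M)$. Therefore $S=M\{q(M)S\}\in\mathcal E$.

**Part (b)**

Let the common density of the units be $\sum_{l=1}^Np_lg_l$, with arbitrary densities $g_l$. The mean of $S$ is a homogeneous polynomial in $(p_1,\ldots,p_N)$ that vanishes on the simplex, and so vanishes identically. Its coefficient of $p_1\cdots p_N$ is

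$$
\int\sum_\pi S(a+\pi x)\prod_lg_l(x_l)\,dx .
$$

Products of densities span a dense subspace of $L^1$. Hence (A.1) holds, $S\in\mathcal Z$, and part (a) applies.

**Part (c)**

Sufficiency follows from (2). For necessity, apply part (b) with $\mathcal A=\operatorname{span}(F)^N$. The space $(I-\pi)\mathcal A$ consists of the shifts of levels that sum to zero over each cycle of $\pi$.

Write $\pi=\sigma_1\cdots\sigma_m$ as a product of transpositions within its cycles, and let $f_l(e)=f_\pi(\sigma_1\cdots\sigma_{l-1}e)$. Then

$$
f_\pi(e)-f_\pi(\pi e)=\sum_l\{f_l(e)-f_l(\sigma_le)\}.
$$

Each $\sigma_l$ preserves $(I-\pi)\mathcal A$, so every $f_l$ is constant along this space, which contains $(I-\sigma_l)\mathcal A$. If $\sigma_l$ interchanges $i$ and $j$, then $f_l$ depends on $(C_i,C_j)$ only through their sum, and $f_l(\sigma_le)$ is obtained by interchanging $W_i$ and $W_j$. Collecting the terms for each pair gives the result. ∎

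### A.2 Proof of Proposition 1

Write $g(w,v)$ for the density of $(W,V)$. The bounded functions with mean zero for every loading form a weak-star closed space that contains every $\psi_k$. Let $\psi$ be such a function. By the Hahn–Banach theorem, it suffices to show that $\int\psi q=0$ whenever $q\in L^1$ annihilates every $\psi_k$.

For such a $q$, the function $\Lambda(w,w^*,s)=\int q(w,s-v)g(w^*,v)\,dv$ is symmetric in $(w,w^*)$ almost everywhere. Let $R(a)=\int\psi(w,c+a)q(w,c)\,dw\,dc$, which is bounded and continuous. For bounded $f$, let $g_f(v)=\int f(w)g(w,v)\,dw$. The symmetry gives, for every $a$,

$$
\begin{aligned}
\int R(a+v)g_f(v)\,dv&=\int f(w^*)\psi(w,s+a)\Lambda(w^*,w,s)\,dw\,dw^*\,ds\\
&=\int f(w^*)q(w^*,c)\,\mathbb E\,\psi(W,V+c+a)\,dw^*\,dc=0 .
\end{aligned}
$$

By assumption, the Fourier transforms of the functions $g_f$ have no common zero. Wiener's Tauberian theorem states that the translates of such a family span a dense subspace of $L^1$ (Rudin, 1962, Section 7.2). Hence $R=0$, and in particular $\int\psi q=R(0)=0$. ∎

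## Appendix B. Proofs for Section 3

### B.1 Preliminaries

**Differentiability.** The $L^2$ norm of $\sqrt g(\cdot-s)-\sqrt g+s'\nabla\sqrt g$ is $o(\|s\|)$ as $s\to0$, and it is bounded by a multiple of $\|s\|$. By dominated convergence and the second moments, the model for $(X,\lambda,Y)$ with $(G,g)$ fixed is differentiable in quadratic mean at $\varphi_0$, with score $-J'\nabla\log g(\varepsilon)$. This property passes to a function of the observation, the score being replaced by its conditional expectation (Le Cam and Yang, 1988). This gives (5).

**Bounds on the kernel.** Let $R=1+\|z\|+\|\tilde z\|$. From (8), $\|K\|\le4$, and $K$ is Lipschitz in $(z,\tilde z)$ uniformly in $\varphi$. Its first derivatives in $\varphi$, and its mixed derivatives in $\varphi$ and $(z,\tilde z)$, are $O(R)$ in $\mathbb H$. Its second derivatives in $\varphi$ are $O(R^2)$.

**The kernel generates $\mathcal S$.** For a law $P'$ of $Z$, let $m(\varphi;P')$ be the mean of $K(Z,\tilde Z;\varphi)$ under $P'\times P'$. Define

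$$
\psi(z)=2\,\mathbb EK(z,\tilde Z;\varphi_0),\qquad
\Sigma=\mathbb E(\psi\otimes\psi),\qquad
\Gamma=\partial m(\varphi_0;P)/\partial\varphi' .
$$

Define $A:\mathbb H\to L^2(P)$ by $Af=\langle f,\psi(Z)\rangle$. Then $\Sigma=A^*A$, and the range of $A$ lies in $\mathcal S$.

Suppose $u\in L^2(P)$ is orthogonal to this range. Then $\mathbb E\{u(Z)K(Z,\tilde Z;\varphi_0)(\omega)\}=0$ for every $\omega$, by continuity. Consider the law of $(X,\tilde X,W,\tilde W,C+\tilde C)$ weighted by $u(Z)$, and antisymmetrise it in both pairs of arguments. The expectation just displayed is the Fourier transform of the resulting signed measure, which therefore vanishes. Hence $u$ is orthogonal to $\mathcal S$, and the range of $A$ is dense in $\mathcal S$.

**An information identity.** Let $P_\varphi$ be the law of $Z$ at $\varphi$, with $(G,g)$ fixed. Writing $Z$ as a function of $(X,\lambda,\varepsilon)$ shows that $m(\varphi';P_\varphi)$ is continuously differentiable in both arguments. By (2) it vanishes when they are equal. Since $K$ is bounded, differentiability in quadratic mean gives

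$$
\Gamma\tau=-\frac{\partial}{\partial s}m(\varphi_0;P_{\varphi_0+s\tau})\Big|_{s=0}=-\mathbb E(\psi\,\ell'\tau)=-A^*(\ell'\tau). \tag{B.1}
$$

Thus $\Gamma\tau=0$ if and only if $\tau'\mathcal I\tau=0$. By the spectral theorem, as $a\downarrow0$,

$$
-\Gamma^*(\Sigma+a)^{-1}\psi=AA^*(AA^*+a)^{-1}\ell\to\ell^*\ \text{ in }L^2(P),
\qquad \Gamma^*(\Sigma+a)^{-1}\Gamma\uparrow\mathcal I. \tag{B.2}
$$

### B.2 Proof of Theorem 2

Let $\hat g$ be the characteristic function of $\varepsilon$, and let $E_\omega=\exp\{\mathrm i(\omega_1'X+\omega_2'\tilde X)\}$. Write the candidate residual as $e=\Delta+\varepsilon$, where $\Delta$ is a function of $(X,\lambda)$. Independence gives

$$
m(\omega)=2\hat g(v)\hat g(\tilde v)\,\mathbb E\big(E_\omega[\exp\{\mathrm i(v'\Delta+\tilde v'\tilde\Delta)\}-\exp\{\mathrm i(\tilde v'\Delta+v'\tilde\Delta)\}]\big). \tag{B.3}
$$

By Assumption 1(ii), for each $t\in\mathbb R^r$ the function $\hat g$ is nonzero on a nonempty relatively open subset of $\{v:Q_0'v=t\}$.

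**Part (a)**

Apply (B.3) to data from $\varphi_0+s\tau$ and the candidate $\varphi_0$, and differentiate at $s=0$. With $t=Q_0'v=Q_0'\tilde v$, (B.1) gives

$$
(\Gamma\tau)(\omega)=-2\mathrm i\,\hat g(v)\hat g(\tilde v)\,(v-\tilde v)'\,\mathbb E\big[E_\omega\exp\{\mathrm it'(\lambda+\tilde\lambda)\}(J-\tilde J)\tau\big].
$$

For each $t$, the differences $v-\tilde v$ with $\hat g(v)\hat g(\tilde v)\ne0$ fill an open subset of $\operatorname{span}(B_0)$. By uniqueness of Fourier transforms, $\Gamma\tau=0$ if and only if

$$
\mathbb E\{B_0'(J-\tilde J)\tau\mid X,\tilde X,\lambda+\tilde\lambda\}=0 .
$$

This is (6).

**Part (b)**

The symmetry holds at $\varphi$ if and only if $m(\varphi;P)=0$. In (B.3), now $\Delta=\mu(X,\beta_0)-\mu(X,\beta)+Q_0\lambda$. Given $t$, choose $v$ with $Q_0'v=t$ and $\hat g(v)\ne0$. The expectation in (B.3) vanishes for all $\tilde v\in v+\operatorname{span}(B_U)$ near $v$. Differentiating at $\tilde v=v$ gives

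$$
\mathbb E\big[E_\omega\exp\{\mathrm iv'(\Delta+\tilde\Delta)\}B_U'(\Delta-\tilde\Delta)\big]=0 .
$$

The term $v'(\Delta+\tilde\Delta)$ equals $t'(\lambda+\tilde\lambda)$ plus a linear function of $(X,\tilde X)$, which can be absorbed in $(\omega_1,\omega_2)$. Since $(\omega_1,\omega_2,t)$ is arbitrary, (7) follows.

**Part (c)**

The kernel $\{f_1(x)-f_1(\tilde x)\}\{f_2(w)-f_2(\tilde w)\}$ yields the function $\{f_1(X)-\mathbb Ef_1\}\{f_2(W)-\mathbb Ef_2\}$. The closed span $\mathcal S_0\subset\mathcal S$ of these products consists of the functions of $(X,W)$ that are orthogonal to all functions of $X$ alone and of $W$ alone. The projection of $\ell$ on $\mathcal S_0$ is therefore the efficient score for the data $(X,W)$ with unknown marginal laws.

Since $\mathbb E\{\nabla\log g(\varepsilon)\mid W\}=B_0s_w(W)$, the projection of $\ell'\tau$ on $\mathcal S_0$ is

$$
-s_w(W)'\{\mathbb E(B_0'J\tau\mid X)-\mathbb E(B_0'J\tau)\}.
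$$

Its variance is the stated trace, and $\mathcal S_0\subset\mathcal S$ gives the inequality.

**Part (d)**

Both equations have the form $B'(X-\tilde X)h+b_0D=0$, where $B$ has full column rank and $b_0\in\mathbb R^{T-1}$. Suppose $b_0\ne0$. Then $D=b'\operatorname{vec}(X-\tilde X)$ for some $b$. Replacing $\lambda$ by $\lambda-b'\operatorname{vec}X$ makes $D=0$ and leaves $|\chi_t|$ unchanged.

The map $t\mapsto\chi_t$ is continuously differentiable in $L^2$, and $D=0$ gives $\dot\chi_t(X)\chi_t(\tilde X)=\chi_t(X)\dot\chi_t(\tilde X)$. Multiply by the conjugate of $\chi_t(\tilde X)$ and integrate over $\tilde X$. Since $\mathbb E|\chi_t|^2>0$, this gives $\dot\chi_t=a(t)\chi_t$ for a continuous nonrandom function $a$. As $\chi_0=1$, every $\chi_t$ is nonrandom. The new loading is then independent of $X$, contrary to assumption.

Hence $b_0=0$, and nonsingularity of $\operatorname{Var}(\operatorname{vec}X)$ gives $h=0$. In (6), $b_0=H$. In (7), $b_0=B_U'Q_0$ and $h=\beta_0-\beta$. ∎

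### B.3 Proof of Theorem 3(a)

Let $u=\ell-\ell^*$. It has mean zero and is orthogonal to $\mathcal S$. Until the submodel is constructed, the argument applies to each component of $u$. Fix $\eta\in(0,1/2)$.

**The residual splits at each frequency.** Let $q_t(W,X)=\mathbb E\{u\exp(\mathrm it'C)\mid W,X\}$, and note that $\mathbb E\{\exp(\mathrm it'C)\mid W,X\}=\gamma_t(W)\chi_t(X)$. Apply orthogonality to the pair kernels $f\cos(t's)$ and $f\sin(t's)$, where $f(x,\tilde x,w,\tilde w)$ is bounded and antisymmetric in both pairs. Since $X,\tilde X,W,\tilde W$ are independent, almost surely

$$
\begin{aligned}
0={}&q_t(W,X)\gamma_t(\tilde W)\chi_t(\tilde X)-q_t(\tilde W,X)\gamma_t(W)\chi_t(\tilde X)\\
&-q_t(W,\tilde X)\gamma_t(\tilde W)\chi_t(X)+q_t(\tilde W,\tilde X)\gamma_t(W)\chi_t(X).
\end{aligned}
$$

Let $d_1(t)=\mathbb E|\gamma_t|^2$ and $d_2(t)=\mathbb E|\chi_t|^2$, which are positive. Multiply by the conjugate of $\gamma_t(\tilde W)\chi_t(\tilde X)$ and integrate over the copy. The result is

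$$
q_t=\chi_t(X)q_{1t}(W)+\gamma_t(W)q_{2t}(X), \tag{B.4}
$$

where

$$
q_{1t}=\frac{\mathbb E(q_t\bar\chi_t\mid W)}{d_2},\qquad
q_{2t}=\frac{\mathbb E(q_t\bar\gamma_t\mid X)}{d_1}-\frac{\chi_t\,\mathbb E(q_t\bar\gamma_t\bar\chi_t)}{d_1d_2}.
$$

Given $(X,\lambda,\varepsilon)$, draw $V^\dagger$ and $\lambda^\dagger$ independently from the law of $V$ given $W$ and the law of $\lambda$ given $X$. Put $\Delta_1=V-V^\dagger$ and $\Delta_2=\lambda-\lambda^\dagger$. Then $(\varepsilon,\Delta_1)$ is independent of $(X,\lambda,\Delta_2)$. Each $\Delta_j$ has finite second moments and characteristic function $d_j$. Moreover,

$$
\begin{aligned}
\mathbb E(q_t\bar\chi_t\mid W)&=\mathbb E[u\exp\{\mathrm it'(V+\Delta_2)\}\mid W],\\
\mathbb E(q_t\bar\gamma_t\mid X)&=\mathbb E[u\exp\{\mathrm it'(\lambda+\Delta_1)\}\mid X],\\
\mathbb E(q_t\bar\gamma_t\bar\chi_t)&=\mathbb E[u\exp\{\mathrm it'(\Delta_1+\Delta_2)\}].
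\end{aligned} \tag{B.5}
$$

**Division by $d_1$ and $d_2$.** Choose a probability density $\kappa$ on $\mathbb R^r$ with second moment at most $\eta$ and a smooth, compactly supported characteristic function $\hat\kappa$. One is obtained by normalising and rescaling the squared modulus of the Fourier transform of a smooth bump function. There are real functions $\rho_1,\rho_2,\rho_3$, integrable against $(1+\|c\|)^2$, such that

$$
\hat\rho_1=\hat\kappa/d_1,\qquad \hat\rho_2=\hat\kappa/d_2,\qquad \hat\rho_3=\hat\kappa/(d_1d_2).
$$

This is a weighted form of Wiener's lemma, and the argument of Newman (1975) proves it as follows. Give the Fourier transform of a measure the norm $\|\cdot\|_*$, the total variation of the measure weighted by $(1+\|c\|)^2$. This norm is complete and submultiplicative. Let $d_*$ be one of the three denominators, with $d_*\ge4c_0>0$ on the support of $\hat\kappa$. Truncating its measure to a large ball gives a smooth $d_0$ with $\|d_*-d_0\|_*\le c_0$. Then $|d_0|\ge3c_0$ on that support, and

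$$
\hat\kappa/d_*=\sum_{n\ge0}\hat\kappa\,d_0^{-n-1}(d_0-d_*)^n .
$$

Integrating by parts $r+3$ times shows that $\|\hat\kappa d_0^{-n-1}\|_*=O\{(n+1)^{r+3}(3c_0)^{-n}\}$. The series therefore converges in $\|\cdot\|_*$. Its sum is Hermitian, so it is the transform of a real function.

**A nearby model.** Let $\nu_0$ be the probability law proportional to

$$
\operatorname{law}(\Delta_1)*|\rho_1|+\operatorname{law}(\Delta_2)*|\rho_2|+\operatorname{law}(\Delta_1+\Delta_2)*|\rho_3| .
$$

It has finite second moments. Choose $\epsilon\in(0,\eta]$ so that $\nu=(1-\epsilon)\kappa+\epsilon\nu_0$ has second moment at most $2\eta$. Draw $\zeta_1,\zeta_2$ from $\nu$, independently of each other and of everything else. Let $\iota$ indicate that $\zeta_1$ came from the component $\kappa$. Put

$$
\varepsilon^\circ=\varepsilon+Q_0\zeta_1,\qquad \lambda^\circ=\lambda+\zeta_2 .
$$

Let $g^\circ$ be the density of $\varepsilon^\circ$ and $G^\circ$ the law of $(X,\lambda^\circ)$. They are within $\sqrt{2\eta}$ of $g$ and $G$ in $\mathcal W_2$. The corresponding observation is equivalent to $Z^\circ=(X,W,C^\circ)$, with $C^\circ=C+\zeta_1+\zeta_2$.

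**The residual becomes a nuisance score.** For bounded $f$, define

$$
\begin{aligned}
\sigma_1(f)&=\int\mathbb E\{uf(W,V+\Delta_2+c)\}\rho_2(c)\,dc,\\
\sigma_2(f)&=\int\mathbb E\{uf(X,\lambda+\Delta_1+c)\}\rho_1(c)\,dc
-\int\mathbb E\{uf(\tilde X,\tilde\lambda+\Delta_1+\Delta_2+c)\}\rho_3(c)\,dc .
\end{aligned}
$$

In each integral the $\Delta$ terms are independent of the other arguments of $f$, and $\nu\ge\epsilon\nu_0$. By the Cauchy–Schwarz inequality, $\sigma_1$ is a bounded functional on $L^2(g^\circ)$ and $\sigma_2$ is a bounded functional on $L^2(G^\circ)$. Let $u_1(\varepsilon^\circ)$ and $u_2(X,\lambda^\circ)$ be the Riesz representers of $(1-\epsilon)\sigma_1$ and $(1-\epsilon)\sigma_2$. By (B.5),

$$
\begin{aligned}
\mathbb E[u_1\exp\{\mathrm it'(V+\zeta_1)\}\mid W]&=(1-\epsilon)\hat\kappa(t)q_{1t},\\
\mathbb E\{u_2\exp(\mathrm it'\lambda^\circ)\mid X\}&=(1-\epsilon)\hat\kappa(t)q_{2t}.
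\end{aligned}
$$

Independence and (B.4) now give

$$
\mathbb E\{(u_1+u_2)\exp(\mathrm it'C^\circ)\mid W,X\}=(1-\epsilon)\hat\kappa(t)\hat\nu(t)q_t=\mathbb E\{\iota u\exp(\mathrm it'C^\circ)\mid W,X\}.
$$

This holds for every $t$, so

$$
\mathbb E(u_1+u_2\mid Z^\circ)=\mathbb E(\iota u\mid Z^\circ). \tag{B.6}
$$

The right-hand side has mean zero, so $u_1$ and $u_2$ can both be centred without changing their sum.

**A submodel with small information.** The law $\nu$ does not depend on the component of $u$. Collect the components into vectors, and let $b_1,b_2$ be bounded centred functions within $\eta$ of $u_1,u_2$ in $L^2$. For small $\tau\in\mathbb R^d$, consider the submodel

$$
\varphi=\varphi_0+\tau,\qquad g_\tau=(1-\tau'b_1)g^\circ,\qquad dG_\tau=(1-\tau'b_2)\,dG^\circ .
$$

Convolution preserves finite Fisher information, and $\nabla\log g^\circ(\varepsilon^\circ)=\mathbb E\{\nabla\log g(\varepsilon)\mid\varepsilon^\circ\}$. The argument of Appendix B.1 therefore applies. The interaction between the shift and the factor $1-\tau'b_1$ is $o(\|\tau\|)$, by continuity of translation in $L^2$. The submodel is thus differentiable in quadratic mean at zero, with score

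$$
\mathbb E\{-J^{\circ\prime}\nabla\log g(\varepsilon)-b_1-b_2\mid Z^\circ\},
$$

where $J^\circ$ is $J$ with $\lambda^\circ$ in place of $\lambda$.

Replacing $J^\circ$ by $J$ changes the score by $O(\sqrt\eta)$ in $L^2$. Also $\mathbb E\{-J'\nabla\log g(\varepsilon)\mid Z^\circ\}=\mathbb E(\ell\mid Z^\circ)$, because $Z^\circ$ is obtained from $Z$ by adding independent noise. By (B.6), the score is within $O(\sqrt\eta)$ of

$$
\mathbb E(\ell-\iota u\mid Z^\circ)=\mathbb E\{\ell^*+(1-\iota)u\mid Z^\circ\}.
$$

The term $(1-\iota)u$ has norm $\sqrt\epsilon\,\|u\|_2$, and conditional expectation is a contraction. The information of the submodel is therefore at most $\mathcal I+c_1\sqrt\eta I_d$, where $c_1>0$ depends only on the reference model.

**The lower bound.** Supply each unit with an independent Gaussian observation whose mean is linear in $\tau$, chosen so that the total information is $\mathcal I_\eta=\mathcal I+2c_1\sqrt\eta I_d$. An estimator is free to ignore these observations.

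The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) applies to any model that is differentiable in quadratic mean with nonsingular information. It states that the supremum over finite sets $\mathcal H$ of

$$
\liminf_N\ \max_{\tau\in\mathcal H}\ \mathbb E_{\tau/\sqrt N}\,L\{\sqrt N(\bar\varphi-\varphi_0)-\tau\}
$$

is at least $\mathbb E\,L(\mathcal I_\eta^{-1/2}\zeta)$.

Take $\sqrt{2\eta}<\delta$. Along $\tau/\sqrt N$, the error law converges to $g^\circ$ in $\mathcal W_2$. The empirical law of the covariates and loadings converges to $G^\circ$ in $\mathcal W_2$, in probability, by the law of large numbers and contiguity. The realised configuration thus belongs to $\mathcal N_N(\delta)$ with probability tending to one. Conditioning on the array and using the boundedness of $L$ shows that each risk above is at most $\mathcal R_N(\bar\varphi,\delta)+o(1)$. Letting $\eta\downarrow0$ proves the inequality.

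If $\mathcal I$ is singular, the bound equals one for the loss $\min\{1,(\|x\|-c)_+\}$, whatever the value of $c$. This proves the last claim. ∎

### B.4 Proof of Theorem 3(b) and (c)

Take either an arbitrary sequence of configurations in $\mathcal N_N(\delta)$ or random sampling from $P$. In both cases the $Z_i$ are independent, and their average second moment is bounded. Let $\varphi_N$ be the true parameter and $P_N$ the average of the laws of the $Z_i$. Define $\psi_N,\Sigma_N,\Gamma_N$ as in Appendix B.1, at $(\varphi_N,P_N)$.

**Continuity.** As $\delta\downarrow0$, $P_N\to P$ in $\mathcal W_2$, uniformly over configurations. Couple the two laws and use the bounds on $K$ with the Cauchy–Schwarz inequality. It follows that $m(\cdot;P_N)\to m(\cdot;P)$ uniformly, and that the derivatives converge uniformly near $\varphi_0$. Likewise $\Gamma_N\to\Gamma$ and $\Sigma_N\to\Sigma$ in norm.

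**Sampling error.** At each $\varphi$, the statistic $\widehat m$ and its derivative are U-statistics in independent observations, with kernels of bounded average second moment. They therefore differ from $m(\varphi;P_N)$ and its derivative by $O_p(N^{-1/2})$. Their Lipschitz constants are $O_p(1)$, so convergence in probability is uniform in $\varphi$.

By (2), $K(\cdot,\cdot;\varphi_N)$ has mean zero for every pair of units, and also for a unit paired with an independent copy of itself. Since $K$ is bounded, Hoeffding's decomposition gives

$$
\widehat m(\varphi_N)=N^{-1}\sum_i\psi_N(Z_i)+O_p(N^{-1}),\qquad \mathbb E\psi_N(Z_i)=0\ \text{ for each }i. \tag{B.7}
$$

**Rates.** By Theorem 2 and Assumption 2, $\Gamma$ has smallest singular value $\sigma>0$, and $m(\cdot;P)$ vanishes only at $\varphi_0$. Choose a coordinate ball around $\varphi_0$ on which the derivative of $m(\cdot;P)$ is within $\sigma/4$ of $\Gamma$.

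For small $\delta$, two statements hold with probability tending to one. Outside the ball, $\|\widehat m\|$ is bounded away from zero. Inside it,

$$
\|\widehat m(\varphi)-\widehat m(\varphi_N)\|\ge(\sigma/2)\|\varphi-\varphi_N\| .
$$

Hence $\check\varphi-\varphi_N=O_p(N^{-1/2})$.

The Lipschitz bound on $K$ controls the effect on $\widehat\psi_i$ of replacing $\check\varphi$ by $\varphi_N$. After that replacement, $\widehat\psi_i-\psi_N(Z_i)$ has mean square $O(N^{-1})$. All these elements have norm at most 8, so $\|\widehat\Sigma-\Sigma_N\|=O_p(N^{-1/2})$ and $\|\widehat\Sigma\|\le64$.

Comparing the criterion (9) at $\widehat\varphi$ and at $\varphi_N$ gives

$$
\|\widehat m(\widehat\varphi)\|^2\le(64+a_N)a_N^{-1}\|\widehat m(\varphi_N)\|^2 .
$$

Both $\widehat m(\widehat\varphi)$ and $\widehat\varphi-\varphi_N$ are therefore $O_p\{(Na_N)^{-1/2}\}$.

**Expansion.** With probability tending to one, $\widehat\varphi$ is interior and $\widehat\Gamma^*(\widehat\Sigma+a_N)^{-1}\widehat m(\widehat\varphi)=0$. Replace $\widehat\Gamma$ by $\Gamma_N$ and $\widehat\Sigma$ by $\Sigma_N$, and expand $\widehat m$ about $\varphi_N$. By the rates above and the resolvent identity, the total error is $O_p(a_N^{-5/2}N^{-1})$. With $\mathcal I_N=\Gamma_N^*(\Sigma_N+a_N)^{-1}\Gamma_N$, (B.7) gives

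$$
\mathcal I_N\sqrt N(\widehat\varphi-\varphi_N)=-N^{-1/2}\sum_i\Gamma_N^*(\Sigma_N+a_N)^{-1}\psi_N(Z_i)+o_p(1). \tag{B.8}
$$

**Part (b)**

Fix $\epsilon\in(0,1)$. By (B.2), there is $a>0$ with $\Gamma^*(\Sigma+a)^{-1}\Gamma\ge(1-\epsilon/2)\mathcal I$. For small $\delta$ and large $N$, monotonicity in $a$ and continuity give

$$
\mathcal I_N\ge\Gamma_N^*(\Sigma_N+a)^{-1}\Gamma_N\ge(1-\epsilon)\mathcal I .
$$

The summands in (B.8) are independent, centred and $O(\log N)$, and their average covariance is at most $\mathcal I_N$. By Lindeberg's theorem, every subsequence has a further subsequence along which $\sqrt N(\widehat\varphi-\varphi_N)$ has a centred normal limit with covariance at most $\mathcal I^{-1}/(1-\epsilon)$.

By Anderson's lemma, the expected loss of a centred normal vector is nondecreasing in its covariance. The sequence of configurations was arbitrary, so

$$
\limsup_N\mathcal R_N(\widehat\varphi,\delta)\le\mathbb E\,L\{(1-\epsilon)^{-1/2}\mathcal I^{-1/2}\zeta\}.
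$$

Let $\delta\downarrow0$ and then $\epsilon\downarrow0$. Part (a) gives the reverse inequality.

**Part (c)**

Here $P_N=P$ and $\varphi_N=\varphi_0$. By (B.2), $\mathcal I_N\to\mathcal I$, and the summands in (B.8), with their sign, converge to $\ell^*(Z_i)$ in mean square. This gives the expansion and the limit law. The rates for $\widehat\Gamma$ and $\widehat\Sigma$ give $\widehat\Gamma^*(\widehat\Sigma+a_N)^{-1}\widehat\Gamma-\mathcal I_N=o_p(1)$. ∎

## Appendix C. Proof of Theorem 4

If $N^{1/16}<3d/\min(\alpha,1-\alpha)$, set $\Psi_N=\alpha$. For larger $N$, put $\eta=N^{-3/16}$ and $\epsilon=N^{-1/32}$.

**Centred increments.** From the first $\lfloor N^{1/2}\rfloor$ units, called the pilot, compute $\widehat\Gamma$ and $\widehat\Sigma$ at $\varphi_0$. Let $\widehat{\mathcal I}=\widehat\Gamma^*(\widehat\Sigma+a_N)^{-1}\widehat\Gamma$ and

$$
\widehat k=-\widehat{\mathcal I}^{-1/2}\widehat\Gamma^*(\widehat\Sigma+a_N)^{-1}K(\cdot,\cdot;\varphi_0).
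$$

Replace $\widehat k$ by zero if $\widehat{\mathcal I}$ is singular or if the operator applied to $K$ has norm above $N^{1/16}/4$.

Form as many disjoint blocks of $b=\lfloor N^{1/4}\rfloor$ remaining units as possible, and let $n$ be their number. Let $\xi_l$ be $bN^{-1/2}$ times the average of $\widehat k$ over the pairs in block $l$. Then $\|\xi_l\|\le\eta$. Under the hypothesis, (2) shows that $\xi_l$ has mean zero given the pilot and the earlier blocks, for every array and every error law. Put

$$
S_l=\sum_{j\le l}\xi_j,\qquad \Omega_l=\sum_{j\le l}\xi_j\xi_j' .
$$

Let $l^*$ be the first $l\le n$ at which $\Omega_l\le(1-\eta^2)I_d$ fails, and let $l^*=n$ if there is none. Then $\Omega_{l^*}\le I_d$.

**The test.** Define

$$
f(x)=\epsilon\alpha+(1-\epsilon)\Pr\{\|x+\epsilon\zeta\|^2>(1+\epsilon^2)c_\alpha\},
\qquad
f_\Omega(x)=\mathbb Ef\{x+(I_d-\Omega)^{1/2}\zeta\}.
$$

Then $f_0(0)=\alpha$, and every $f_\Omega$ takes values in $[\epsilon\alpha,\,1-\epsilon(1-\alpha)]$. Differentiating the Gaussian density shows that its third derivative in any unit direction is at most $3\epsilon^{-3}$ in absolute value. Set

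$$
\Psi_N=\alpha+\sum_{l=1}^{l^*}\nabla f_{\Omega_{l-1}}(S_{l-1})'\xi_l .
$$

**Part (a)**

**The mean.** The event $\{l\le l^*\}$ and the coefficient of $\xi_l$ are determined by the pilot and the earlier blocks, and the coefficient is bounded. Hence $\mathbb E\Psi_N=\alpha$.

**The range.** For $l\le l^*$, put $y(s)=f_{\Omega_l}(S_{l-1}+s\xi_l)$, and let $\zeta_0$ be a standard normal scalar. Since $I_d-\Omega_{l-1}=(I_d-\Omega_l)+\xi_l\xi_l'$,

$$
f_{\Omega_l}(S_l)-f_{\Omega_{l-1}}(S_{l-1})-\nabla f_{\Omega_{l-1}}(S_{l-1})'\xi_l=y(1)-\mathbb Ey(\zeta_0)-\mathbb Ey'(\zeta_0).
$$

The right-hand side vanishes when $y$ is quadratic. By Taylor's theorem its absolute value is at most

$$
(1/6+\mathbb E|\zeta_0|^3/6+1/2)\sup|y'''|\le3\epsilon^{-3}\|\xi_l\|^3 .
$$

Summing over $l$, and using $\sum_{l\le l^*}\|\xi_l\|^2=\operatorname{tr}\Omega_{l^*}\le d$, gives

$$
|\Psi_N-f_{\Omega_{l^*}}(S_{l^*})|\le3d\,\eta\,\epsilon^{-3}=3dN^{-3/32}\le\epsilon\min(\alpha,1-\alpha). \tag{C.1}
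$$

This holds for every sample. Hence $0\le\Psi_N\le1$, and $\Psi_N$ is a test.

**Part (b)**

**The increments are asymptotically efficient.** By the bounds of Appendix B.4, the pilot estimates of $\Gamma$ and $\Sigma$ have errors $O_p(N^{-1/4})$. By (B.2), $\widehat{\mathcal I}\overset p\to\mathcal I$. The operator applied to $K$ has norm $O_p(\log N)$, so the replacement by zero occurs with vanishing probability. By (B.2) again, the function $\widehat\psi(z)=2\int\widehat k(z,\tilde z)\,dP(\tilde z)$ converges in probability to $\mathcal I^{-1/2}\ell^*$ in $L^2(P)$.

Given the pilot, the $\xi_l$ are independent and identically distributed. By Hoeffding's decomposition, $\xi_l$ differs from $N^{-1/2}\sum_{i\in\text{block }l}\widehat\psi(Z_i)$ by a centred term of mean square $O(N^{-7/8})$. There are $O(N^{3/4})$ blocks, and they contain all but $o(N)$ units. Hence

$$
S_n=\mathcal I^{-1/2}N^{-1/2}\sum_i\ell^*(Z_i)+o_p(1),\qquad n\,\mathbb E(\xi_1\xi_1'\mid\text{pilot})\overset p\to I_d .
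$$

**Stopping is negligible.** Since $\|\xi_l\|\le\eta\to0$, Chebyshev's inequality gives $\Omega_{\lfloor nt\rfloor}\overset p\to tI_d$ for each $t\in[0,1]$. The sequence $\Omega_l$ is nondecreasing, so $l^*/n\overset p\to1$ and $\Omega_{l^*}\overset p\to I_d$. Kolmogorov's maximal inequality then gives $S_n-S_{l^*}=o_p(1)$.

**The limit.** The law of $\|S_n\|^2$ converges to $\chi^2_d$, which has no atom at $c_\alpha$. Together with (C.1) and $\epsilon\to0$, this gives

$$
\Psi_N=\mathbf 1\{\|S_n\|^2>c_\alpha\}+o_p(1),
$$

which is the first claim. By contiguity the same holds under $\varphi_0+\tau/\sqrt N$. Since $\mathbb E(\ell^*\ell')=\mathcal I$, Le Cam's third lemma gives $S_n\overset d\to N(\mathcal I^{1/2}\tau,I_d)$ under these alternatives. The power therefore has the stated limit. ∎
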